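\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}\ }

\begin{document}

\begin{center}
{\Large\bf Exact Learning of MinMax Networks\\ Takes Quasi-Polynomial Time\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A MinMax network, or shallow maxout network, is a sum of maxima and minima of affine functions, called basic neurons. Training can remove all errors only if the network has a right topology. Lohmiller, Gassert and Slotine asked for finite rules of neuron creation that find one.

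This paper determines the cost of that task in arbitrary dimension, for a learner that may measure the target at points of its own choice. For a target with $n$ basic neurons and rational weights:
\begin{itemize}
\item A deterministic creation rule makes at most $n^{O(\log n)}$ prediction errors along any input sequence. All its other predictions are exact. Its total update time is $n^{O(\log n)}$ times a polynomial in the dimension and the bit lengths. No general position, separation or limit on the size of a neuron is assumed.
\item If Learning with Errors is exponentially hard, no learner runs in time $n^{o(\log n/(\log\log n)^2)}$. This holds even for convex targets and approximate prediction.
\end{itemize}
Under this assumption the optimal learning time is therefore $n^{(\log n)^{1\pm o(1)}}$. The creation rule runs in polynomial time when each edge hyperplane is shared by a bounded number of pairs of basic neurons.
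\end{abstract}

\section{Introduction}

This paper studies how to find the topology of an unknown MinMax network \cite{LGS}
\begin{equation}
y(x)=\sum_{j=1}^{J}\sigma_j\max\big(z_{j1}(x),\dots,z_{jK_j}(x)\big),\qquad x\in\R^N,\quad \sigma_j=\pm1 .
\label{eq:net}
\end{equation}
The basic neurons $z_{jk}$ are affine, and a term with $\sigma_j=-1$ is a $\min$ neuron. The same functions are known as maxout networks with one hidden layer \cite{maxout}.

Gradient descent on (\ref{eq:net}) leaves a residual error if the topology is wrong. Heuristics for splitting and pruning are given in \cite{LGS18,LGS}, and \cite{LGS} closes with the problem of finite neuron creation. In high dimension the number of steps is the real issue, since (\ref{eq:net}) can have exponentially many linear regions. The regression guarantees in \cite{Ghosh,KanjLee} concern one or two neurons, random inputs and a good initial estimate. From passive data alone, even two neurons are cryptographically hard to learn (see the last note of section \ref{sec:lower}).

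We therefore let the learner \emph{probe} the target, that is, obtain the exact value $y(x)$ at a rational point of its choice. The learner knows $N$, a bound $n\ge2$ on $\sum_jK_j$, and a bound $L$ on the bit length of the rational weights. At time $i$ it holds a MinMax network $\hat y^i$ and receives an arbitrary rational input $x^i$, of bit length at most $b$, together with $y(x^i)$. An \emph{error} occurs if $\hat y^i(x^i)\neq y(x^i)$. The learner may probe and change its network at the start and after each error. This is exact learning from membership and equivalence queries \cite{Angluin}, and it is also the setting of model extraction.

For one hidden layer of ReLUs, probes give polynomial time. Chen, Klivans and Meka \cite{CKM} approximate any such network under Gaussian inputs. Daniely and Granot \cite{DG} recover such networks, and certain deeper ones, exactly under general position assumptions. At some larger constant depth, learning with probes is cryptographically hard \cite{CGKM}. To our knowledge, neither a subexponential algorithm nor a hardness result was known for arbitrary networks (\ref{eq:net}). The next example shows what separates them from a ReLU layer.

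\begin{example}\rm
The edge of the ReLU $\max(0,x_1)$ is the whole hyperplane $x_1=0$, and the gradient jumps by the same amount everywhere on it. One crossing reveals the neuron. For $\max(0,x_1,x_2)$ the gradient jumps only on the part $x_2<0$ of this hyperplane. Now consider
\[
y(x)=\sum_j\sigma_j\max_{k\in S_j}x_k
\]
with large overlapping index sets $S_j$. Every neuron with $1,2\in S_j$ has an edge on the hyperplane $x_1=x_2$, and each occupies a different polyhedron there. The jump of the gradient is again a function with possibly exponentially many regions. Finding the hyperplanes is thus only a small part of the task. \hfill$\Box$
\end{example}

Our approach rests on a dichotomy. The gradient of (\ref{eq:net}) is a linear combination of the indicators of $n$ polyhedra. If a hyperplane bounds many of them, then many of them are absent on one of its sides. If it bounds few, then the jump across it involves few. Either way a subproblem arises that is smaller by a constant factor, so a recursion of depth $O(\log n)$ suffices.

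Section \ref{sec:step} turns this into a learner for linear combinations of polyhedra. Section \ref{sec:create} integrates its estimate to a MinMax network, which gives the creation rule of Theorem \ref{th:main}. Section \ref{sec:lower} shows in Theorem \ref{th:lower} that the exponent $\log n$ is optimal up to a factor $(\log\log n)^2$. Each section gives the proof first and then collects the result in a theorem.

\section{Learning of polyhedral step functions}\label{sec:step}

Delete repeated basic neurons within each neuron. Let $\cE$ be the set of \emph{edge hyperplanes} $\{z_{jk}=z_{jl}\}$, taken over all triples $(j,k,l)$ with $k<l$ and $\nabla z_{jk}\ne\nabla z_{jl}$. Then
\[
|\cE|\le m:=n(n-1)/2 .
\]
In this section a subset $\cH\subseteq\cE$ is known and fixed. We learn a function $G$ that is constant on each open cell of the arrangement $\cE$, and that can be evaluated at rational points off $\cE$. In section \ref{sec:create} it will be a directional derivative of $y$. All depths $r$ below are at most $2+\log_{3/2}n$.

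\step{Precision.}
Call a rational object \emph{short} if its bit length is bounded by a known polynomial in $N,n,L,b$. The members of $\cE$ are short, and we assume that the values of $G$ are short. A nonzero polynomial with integer coefficients of size at most $C$ has, on $(0,1/(2C))$, the sign of its lowest nonzero coefficient. This and elementary arithmetic give two facts about any family of short hyperplanes. Both use only the bound on the bit length, so the family itself may be unknown.
\begin{itemize}
\item[(P1)] For short $x,v_1,\dots,v_c$ with $c\le N$, we can compute a short $\delta>0$ such that $x+\delta v_1+\dots+\delta^cv_c$ has the same position relative to each hyperplane as for all smaller $\delta>0$. If the $v_i$ span the directions of an affine subspace through $x$, this point avoids every hyperplane that does not contain the subspace.
\item[(P2)] The points where the hyperplanes cross a short line are short. They lie in a known interval, and distinct ones are separated by a known gap. Bisection gets below this gap in polynomially many steps.
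\end{itemize}

A \emph{flat} $V$ is $\R^N$ or a nonempty intersection of members of $\cH$. Let $\cE_V$ and $\cH_V$ be the sets of hyperplanes of $V$ that are cut out by members of $\cE$ and $\cH$. For each $H\in\cH_V$ fix the affine equation $h$ of one member of $\cH$ that cuts it out.

\begin{definition}
A \emph{polyhedron} of $V$ is an intersection of open half-spaces of $V$ bounded by members of $\cE_V$. It is a \emph{region} if these all belong to $\cH_V$. A \emph{step function} on $V$ is defined off $\cE_V$ and is constant on each cell of $\cE_V$. The \emph{jump} of a step function $F$ across $H\in\cH_V$ is the step function on $H$ given by
\[
\partial_HF(z)=\lim_{\delta\to0^+}\big(F(z+\delta v)-F(z-\delta v)\big),
\]
where $v$ is parallel to $V$ and points to the side $h>0$. A \emph{witness} is a pair of points off $\cE$, in the same cell of $\cH$, at which $G$ differs.
\end{definition}
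The jump is well defined, since a point of $H$ that is off $\cE_H$ lies on no member of $\cE_V$ other than $H$. The jump of the indicator $\one_P$ of a polyhedron is zero or $\pm\one_{P'}$ for a polyhedron $P'$ of $H$. It is zero if $H$ is not one of the hyperplanes defining $P$, and in particular if $P$ meets both sides of $H$.

\step{Measuring jumps.}
Every function we have to learn is of the form $F=\partial_{V_c}\cdots\partial_{V_1}G$, with flats $\R^N=V_0\supset V_1\supset\dots\supset V_c=V$. Choose a short $v_i$ parallel to $V_{i-1}$ that points to the positive side of $V_i$. For $z\in V$ off $\cE_V$, (P1) gives
\begin{equation}
F(z)=\sum_{\tau\in\{\pm1\}^c}\tau_1\cdots\tau_c\,G(z^\tau),\qquad z^\tau=z+\sum_{i=1}^c\tau_i\,\delta^{c+1-i}v_i .
\label{eq:measure}
\end{equation}
If $E\in\cE$ does not contain $V$, then $z^\tau$ is on the same side of $E$ as $z$. If $E$ contains $V$, let $i$ be the largest index with $V_{i-1}\not\subseteq E$. Then the side of $z^\tau$ is that of the direction $\tau_iv_i$, whatever $z$ is. Hence $z^\tau$ is off $\cE$, and we also obtain:
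\begin{itemize}
\item[(W)] If $F(z)\neq F(z')$ for $z,z'$ in the same cell of $\cH_V$, then one of the $2^c$ pairs $(z^\tau,z'^\tau)$ is a witness.
\end{itemize}

\step{The dichotomy.}
The following notion counts how often a step function has to be restricted or differenced before it vanishes.

\begin{definition}\label{def:depth}
Let $F$ be a step function on $V$ and $R$ a region of $V$. Then $F$ has \emph{depth} $\le0$ on $R$ if it vanishes on $R$. For $r\ge1$, it has depth $\le r$ on $R$ if there are $p\le m$ open half-spaces $U_1,\dots,U_p$ bounded by members of $\cH_V$ such that, with $R_0=R$ and $R_i=R_{i-1}\setminus\overline{U_i}$,
\begin{itemize}
\item $F$ has depth $\le r-1$ on $R_{i-1}\cap U_i$ for $i=1,\dots,p$, and
\item $\partial_HF$ has depth $\le r-1$ on $R_p\cap H$ for every $H\in\cH_V$.
\end{itemize}
\end{definition}

We claim that for polyhedra $P_t$
\begin{equation}
F=\sum_{t=1}^Tc_t\one_{P_t}\ \text{ on }R,\quad T<(3/2)^r\qquad\Longrightarrow\qquad F\text{ has depth}\le r\text{ on }R .
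\label{eq:depth}
\end{equation}
The proof is by induction on $r$. For $r=0$ we have $T=0$. For $r\ge1$, call $H\in\cH_V$ \emph{heavy} if one of its open sides is disjoint from at least $T/3$ of the $P_t$. Let $U_1,\dots,U_p$ be such sides, one for each heavy hyperplane.

On $R_{i-1}\cap U_i$ at most $2T/3$ terms remain. If $H$ is heavy, then $R_p\cap H$ is empty. If $H$ is not heavy, then fewer than $2T/3$ of the $P_t$ miss a side of $H$, and only these contribute to $\partial_HF$. Since $2T/3<(3/2)^{r-1}$, the induction hypothesis applies in every case. This proves (\ref{eq:depth}).

\step{The learner.}
The learner does not know which hyperplanes are heavy, so it lets all possibilities compete. It holds an estimate $\hat F$ that is defined off a finite family of hyperplanes of $V$, its \emph{walls}, which we specify after the definition. A \emph{correction} is a point $x$ off the walls with $\hat F(x)\ne F(x)$. Put
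\begin{equation}
B_0=0,\qquad B_r=(m+1)\big(2m(B_{r-1}+1)+mB_{r-1}+2\big).
\label{eq:B}
\end{equation}

\begin{definition}\label{def:learner}
The learner of depth $0$ keeps the estimate $0$. The learner of depth $r\ge1$ for $F$ on $V$ consists of the following experts.
\begin{itemize}
\item For each open half-space $U$ bounded by a member of $\cH_V$ there is a \emph{side expert}. It is a learner of depth $r-1$ for $F$. It applies on $U$ and has budget $B_{r-1}$.
\item There is one \emph{edge expert}. It applies everywhere, has budget $mB_{r-1}+1$, and starts with the estimate $0$. At its first correction $x$ it picks a base point $a$, off $\cE_V$ and in the same cell of $\cH_V$ as $x$. It measures $F(a)$. For each $H\in\cH_V$ it starts a learner of depth $r-1$ for $\partial_HF$, with estimate $\hat F_H$. From then on its estimate is
\begin{equation}
F(a)+\sum_{H:\ h(a)h(x)<0}\mathrm{sign}(h(x))\,\hat F_H(\pi_Hx),\qquad
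\pi_Hx=\frac{h(x)\,a-h(a)\,x}{h(x)-h(a)} .
\label{eq:edge}
\end{equation}
At a later correction $x$ it measures the jumps $\partial_HF(\pi_Hx)$ belonging to this sum. If one differs from $\hat F_H(\pi_Hx)$, it passes $\pi_Hx$ to that one learner as a correction. Otherwise the whole procedure stops and returns a witness.
\end{itemize}
Each expert has a \emph{level}, initially $1$. The expert \emph{responsible} at $x$ is the applicable one of lowest level, with ties broken in a fixed order. It supplies $\hat F(x)$ and processes a correction at $x$. If it has then processed more corrections than its budget, it is reset to its initial state and its level rises by $1$.
\end{definition}

The point $\pi_Hx$ is where the segment $[a,x]$ meets $H$. For an affine function $g$,
\begin{equation}
g(\pi_Hx)=\frac{h(x)g(a)-h(a)g(x)}{h(x)-h(a)} .
\label{eq:pull}
\end{equation}
The numerator is affine in $x$, and it is nonconstant if $g$ is nonconstant on $H$. The denominator has constant sign where $h(a)h(x)<0$. The walls of a learner are now defined as the members of $\cE_V$, the walls of its side experts, and the zero sets of the numerators (\ref{eq:pull}) for all walls $\{g=0\}$ of the learners on the hyperplanes $H$. Thus a correction that is passed down is again off the walls.

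We check that the witness in Definition \ref{def:learner} can be found. Each crossing point $\pi_Hx$ lies on only one member of $\cE_V$. By (P1), cut out of $[a,x]$ a tiny interval around each of these points. The changes of $F$ across the intervals are the signed jumps, which are all estimated correctly. Since (\ref{eq:edge}) differs from $F(x)$, the values of $F$ differ at the two ends of one of the remaining subsegments. That subsegment lies in one cell of $\cH_V$, so (W) applies.

\step{Counting corrections.}
Suppose that $F$ has depth $\le r$ on $R$ and that all corrections lie in $R$. We show by induction on $r$ that at most $B_r$ corrections are processed without producing a witness. For $r=0$ there is no correction. For $r\ge1$ take $U_1,\dots,U_p$ from Definition \ref{def:depth}.

The side expert of $U_i$ never rises above level $i$. Indeed, assume this for $U_1,\dots,U_{i-1}$. The expert of $U_i$ enters level $i$ in its initial state. At that level it is responsible only outside $U_1,\dots,U_{i-1}$, so its corrections lie in $R_{i-1}\cap U_i$. There $F$ has depth $\le r-1$, and the budget is not exceeded.

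Likewise the edge expert never rises above level $p+1$. At that level its corrections lie in the region $R_p$, and hence so does its base point. By convexity, all points passed to the learner on $H$ lie in $R_p\cap H$. Each of these at most $m$ learners processes at most $B_{r-1}$ corrections, so again the budget is not exceeded.

The edge expert applies everywhere. Therefore a responsible expert always has level at most $m+1$. On each level an expert processes at most one correction more than its budget. Summing over the experts and levels gives (\ref{eq:B}), which completes the induction. Moreover (\ref{eq:B}) gives $B_r+1\le3(m+1)^2(B_{r-1}+1)$, and $m+1\le n^2/2$. Hence
\begin{equation}
B_r+1\le n^{4r}.
\label{eq:Bbound}
\end{equation}

\step{Size and bit length.}
The set on which an expert is responsible is given by at most $2m$ strict linear inequalities. By (\ref{eq:pull}), each term of $\hat F_H$ contributes one term to (\ref{eq:edge}), with one more inequality. By induction, off the walls $\hat F$ is a linear combination of at most $(3m+1)^r$ indicators, each given by at most $(2m+1)r$ strict inequalities whose boundaries are walls.

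We compute a base point by linear programming from the sign pattern of its cell, and move it off $\cE_V$ by (P1). Its bit length is then polynomial in $N,n,L$ and does not depend on earlier corrections. In homogeneous integer coordinates, $\pi_H$ and the numerator of (\ref{eq:pull}) are linear maps of $x$ and of $g$, with entries of polynomial bit length. Each of the at most $r$ stages therefore adds a fixed polynomial to the bit length. So all corrections passed down from a short correction are short, as are the witnesses. The bit length of the walls has a polynomial bound in $N,n,L$ alone.

We have proved the following.

\begin{theorem}\label{th:step}
Let $G$ be a linear combination of indicators of polyhedra of $\R^N$. Let $r\ge1$ be such that each hyperplane occurs in the definition of fewer than $(3/2)^{r-1}$ of them. Then, for every $\cH\subseteq\cE$, the learner of depth $r$ processes at most $B_r<n^{4r}$ corrections without returning a witness.

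At any depth $r$, a short correction costs $O(rm2^r)$ evaluations of $G$ at short points and time $\poly(N,L,b)\,n^{O(r)}$. The estimate $\hat G$ is a linear combination of at most $(3m+1)^r$ indicators, each given by at most $(2m+1)r$ strict linear inequalities.
\end{theorem}
For the first statement, take $p=0$ in Definition \ref{def:depth} and apply (\ref{eq:depth}) to each jump $\partial_HG$.

Note that Kwek and Pitt \cite{KP} learn one polyhedron, or separated polyhedra, with membership queries, and Beimel and Kushilevitz \cite{BK} learn disjoint axis-parallel boxes. In Theorem \ref{th:step} the polyhedra may overlap, share facets and cancel. Definition \ref{def:depth} is modelled on the rank of a decision tree \cite{EH}, with the recursion on jumps as the new element. The raising of levels is borrowed from the online learning of decision lists \cite{HSW}.

\section{Finite neuron creation}\label{sec:create}

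The walls of the top learner have bounded bit length. By (P1), applied at the origin to their linear parts, we can fix in advance a short vector $u$ that is parallel to no wall that can ever occur. In particular $u$ is parallel to no member of $\cE$. We apply Theorem \ref{th:step} to
\begin{equation}
G=u\cdot\nabla y=\sum_{j,k}\sigma_j\,(u\cdot\nabla z_{jk})\,\one_{P_{jk}},\qquad P_{jk}=\{z_{jk}>z_{jl}\text{ for all }l\ne k\}.
\label{eq:G}
\end{equation}
At a short point off $\cE$, finite differences with $N+1$ probes give the affine piece of $y$ exactly, by (P1). This also evaluates $G$.

Let $\Delta\ge1$ bound the number of triples $(j,k,l)$ that give the same edge hyperplane. A hyperplane then occurs in the definition of at most $\min(n,2\Delta)$ of the $P_{jk}$. So the hypothesis of Theorem \ref{th:step} holds with
\begin{equation}
r=2+\lfloor\log_{3/2}\min(n,2\Delta)\rfloor .
\label{eq:r}
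\end{equation}

\step{A witness yields a new hyperplane.}
Let $(p,p')$ be a short witness. By (P1), move $p'$ within its cell of $\cE$ off all hyperplanes spanned by $p$ and an intersection of two members of $\cE$. Then no point of $[p,p']$ lies on two members of $\cE$.

Bisect this segment, always keeping a half whose ends carry different affine pieces of $y$. One common tiny offset of all dyadic parameters keeps the evaluations off $\cE$. By (P2) we reach a subsegment that crosses exactly one $E\in\cE$. Since $y$ is continuous, the difference of the two affine pieces is an equation of $E$. Since $[p,p']$ lies in one cell of $\cH$, we have $E\notin\cH$. This way of locating an edge is standard in model extraction \cite{CJM,CKM,DG}.

\step{The estimate yields a MinMax network.}
For large $s$, the side of $x-su$ relative to any wall does not depend on $x$. Let $y_\infty$ be the affine piece of $y$ in this far cell, and let $G_\infty$ and $\hat G_\infty$ be the values of $G$ and $\hat G$ there. By (P2), $y_\infty$ can be measured at the start. Integration along the ray gives
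\begin{equation}
y(x)=y_\infty(x)+\int_0^\infty\big(G(x-su)-G_\infty\big)\,ds .
\label{eq:int}
\end{equation}
Accordingly we define
\begin{equation}
\hat y(x)=y_\infty(x)+\int_0^\infty\big(\hat G(x-su)-\hat G_\infty\big)\,ds .
\label{eq:hat}
\end{equation}

Consider one term $c\one_Q$ of $\hat G$. Since $u$ is parallel to no wall, we can write
\[
Q=\{\alpha_i>0\text{ for }i\in I,\ \ \beta_k<0\text{ for }k\in I'\},\qquad u\cdot\nabla\alpha_i=u\cdot\nabla\beta_k=1 .
\]
Then $x-su\in Q$ exactly when $\beta_k(x)<s<\alpha_i(x)$ for all $i,k$. Put $\beta_0=0$ for a new index $0$. The contribution of the term to (\ref{eq:hat}) is $c$ times
\begin{equation}
\begin{cases}
\ C-\min(0,C),\quad C=\min\limits_{i\in I,\ k\in I'\cup\{0\}}(\alpha_i-\beta_k), & \text{if }I\ne\emptyset,\\[2mm]
\ -\max\limits_{k\in I'\cup\{0\}}\beta_k, & \text{if }I=\emptyset .
\end{cases}
\label{eq:neurons}
\end{equation}
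The first line is the length $\max(0,C)$ of the part of the ray inside $Q$. The second is minus the length of the part outside $Q$. The factor $c$ can be moved into the weights. So each term creates at most two neurons, and $\hat y$ is a MinMax network with $n^{O(r)}$ basic neurons.

\step{An error yields a correction.}
Suppose $\hat y(x)\ne y(x)$, and put $g(s)=(y-\hat y)(x-su)$. This function is continuous, and affine between the wall crossings of the line. We have $g(0)\neq0$. By (P2) we know a short $s_\infty>0$ beyond all crossings, and $g(s_\infty)=0$ by (\ref{eq:int}) and (\ref{eq:hat}).

Bisect $[0,s_\infty]$, keeping a half on whose ends $g$ differs, until the interval contains at most one crossing. Then the slope of $g$ is nonzero just inside one of its ends. With (P1) this gives a short point $p$ off the walls with
\[
G(p)-G_\infty\ne\hat G(p)-\hat G_\infty .
\]
Hence $p$ or $x-s_\infty u$ is a correction, and evaluating $G$ tells us which.

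\begin{definition}\label{def:rule}
The \emph{creation rule} starts with $\cH=\emptyset$ and the learner of depth $r'=1$ for $G$. It always predicts with (\ref{eq:hat}). After an error it computes a correction and processes it.
\begin{itemize}
\item If a witness is returned, it adds the new hyperplane to $\cH$ and restarts the learner.
\item If $B_{r'}+1$ corrections have been processed since the last restart without a witness, it raises $r'$ by $1$ and restarts the learner.
\end{itemize}
\end{definition}
By Theorem \ref{th:step}, $r'$ never exceeds the value $r$ in (\ref{eq:r}). So there are at most $m+r-1$ restarts. By (\ref{eq:Bbound}), each run of the learner sees at most $n^{4r}$ errors. Also $2^r=n^{O(1)}$. Together these statements give the main result.

\begin{theorem}\label{th:main}
Let $y$ be any MinMax network (\ref{eq:net}) on $\R^N$ with at most $n$ basic neurons and rational weights of bit length at most $L$. Let $r=O(\log n)$ be given by (\ref{eq:r}). On every sequence of rational inputs, the deterministic rule of Definition \ref{def:rule} makes at most
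\[
(m+r)\,n^{4r}=n^{O(\log n)}
\]
errors, independently of $N$ and $L$. Every estimate $\hat y^i$ is a MinMax network with $n^{O(r)}$ basic neurons. An error at an input of bit length $b$ costs $\poly(N,n,L,b)$ probes of polynomial bit length and time $\poly(N,L,b)\,n^{O(r)}$.

The rule does not need to know $\Delta$. If $\Delta$ is bounded, then all these quantities are polynomial.
\end{theorem}

Note the following consequences.
\begin{itemize}
\item If a point with $\hat y^i\ne y$ is supplied whenever one exists, the rule stops after $n^{O(r)}$ rounds with $\hat y=y$ on all of $\R^N$.
\item If the inputs are dense in an open set, the network held after the last error equals $y$ on that set, by continuity.
\item For independent inputs from any distribution on points of bit length at most $b$, the conversion in \cite{Angluin} gives, with probability $1-\eta$, a network that is exact outside a set of mass $\varepsilon$. It takes time $\poly(N,L,b,1/\varepsilon,\log(1/\eta))\,n^{O(r)}$.
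\end{itemize}
Note also that some bound on the precision is necessary. An arbitrarily steep ramp hides a real threshold, which no bounded number of probes can locate (compare \cite{GK}).

\begin{example}\rm
Let $y=\max(0,x_1,x_2)$ and $u=(1,2)$. Then $y_\infty=0$. The function $G$ equals $1$ on $\{x_1>0,\ x_2-x_1<0\}$ and $2$ on $\{x_2/2>0,\ x_2-x_1>0\}$. From these two terms, (\ref{eq:neurons}) creates
\[
\hat y=\max\big(0,\min(x_1,2x_1-x_2)\big)+\max\big(0,\min(x_2,2x_2-2x_1)\big)=y .
\]
The created topology is exact, but it need not be the original or the smallest one. \hfill$\Box$
\end{example}

\begin{example}\rm
The function $\max_k|x_k|$, learned numerically in \cite{LGS} for $N=8$, has $\Delta=2$. The $N$-dimensional pyramid $\max(1,\pm x_1,\dots,\pm x_N)-\max(\pm x_1,\dots,\pm x_N)$ has $\Delta=4$. A network with weights in general position has $\Delta=1$, however large its neurons are. All of these are learned in polynomial time. \hfill$\Box$
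\end{example}

\section{Lower bound on the learning time}\label{sec:lower}

We now show that the quasi-polynomial cost is needed even for a much weaker goal. Apart from $N,n,L,J,x,y$, the notation of this section is its own.

\begin{definition}
A \emph{predictor} with time $\tau$ receives independent examples $(x,y(x))$ from an unknown distribution on $\{0,1\}^N$ and may probe $y$ at arbitrary rational points. It then receives a fresh input $x$. Without further probes it must output, with probability at least $3/4$, a number at distance less than $1/2$ from $y(x)$. It takes at most $\tau$ steps in total.
\end{definition}
A rule with at most $E$ errors gives a predictor: train it on a number of examples chosen uniformly from $\{0,\dots,4E-1\}$.

\begin{definition}\label{def:lwe}
Let $q$ be the least prime above $\ell^{10}$, and let $s\in\Z_q^\ell$ be uniform. A sample of \emph{Learning with Errors} (LWE) \cite{Regev} is $(c,\langle s,c\rangle+e \bmod q)$, where $c\in\Z_q^\ell$ is uniform and $e\in\Z$ has probability proportional to $\exp(-e^2/(2\ell^2))$. LWE is \emph{exponentially hard} if no algorithm with time $2^{o(\ell)}$ distinguishes such samples from uniform pairs with advantage $2^{-o(\ell)}$.
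\end{definition}
The best known attacks for such polynomial parameters, including that of \cite{BKW}, take time $2^{\Theta(\ell)}$. We use that $|e|\le\ell^2$ except with probability $2^{-\Omega(\ell^2)}$.

The proof has two parts. We first build a convex network whose value at any real point reveals at most the label of one valid bit string. We then make valid strings hard to produce. For Boolean concepts, the use of signatures for this purpose is due to Angluin and Kharitonov \cite{AK}.

\step{A network that checks its input.}
Call $a\in\{0,1\}^S$ \emph{valid} if it satisfies a public list of at most $S$ equations
\begin{equation}
\gamma_0+\sum_{p,p'}\gamma_{pp'}a_pa_{p'}=0 .
\label{eq:quad}
\end{equation}
In each equation the coefficients are integers whose absolute values sum to at most $W\ge1$. The \emph{label} of $a$ is $\varphi(\langle\bar s,a\rangle)$, with a secret $\bar s\in\Z_q^S$ and a public nonzero $\varphi:\Z_q\to\{0,1\}$.

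Split the string into $d$ blocks of length $\beta$, padding it with unused bits if necessary. The input $x$ has a coordinate $x_{i\alpha}$ for each block $i$ and word $\alpha\in\{0,1\}^\beta$, and a coordinate $x'_{pp'}$ for each pair of positions. The \emph{code} $x(a)\in\{0,1\}^N$ has $x_{i\alpha}=1$ exactly when block $i$ of $a$ is $\alpha$, and $x'_{pp'}=a_pa_{p'}$. For a position $p$ in block $i$, let $\xi_p$ be the sum of the $x_{i\alpha}$ over the words with a $1$ at that position. Let $v(x)$ be the maximum of $0$ and all the affine functions
\begin{gather*}
-x_{i\alpha},\qquad \sum_\alpha x_{i\alpha}-1,\qquad \pm\Big(\gamma_0+\sum_{p,p'}\gamma_{pp'}x'_{pp'}\Big),\\
-x'_{pp'},\qquad x'_{pp'}-\xi_p,\qquad x'_{pp'}-\xi_{p'},\qquad \xi_p+\xi_{p'}-1-x'_{pp'} .
\end{gather*}
The second line is the usual linearization of a product \cite{McC}. Put
\[
\epsilon=\frac1{13W},\qquad D(x)=1-\epsilon+2^{\beta+1}v(x),\qquad M(x)=\min_i\max_\alpha x_{i\alpha} .
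\]

Call a coordinate $x_{i\alpha}$ \emph{high} if it exceeds $D(x)$. We always have $x_{i\alpha}\le1+2^\beta v$. So a high coordinate forces $2^\beta v<\epsilon$ and $|x_{i\alpha}-1|<\epsilon$. The other coordinates of its block then have sum less than $2\epsilon$, and their negative parts total less than $\epsilon$. Their absolute values therefore sum to less than $4\epsilon$. In particular each block has at most one high coordinate.

If $M(x)>D(x)$, every block has a high coordinate, and these spell a string $a$. Then $|\xi_p-a_p|<5\epsilon$, and hence $|x'_{pp'}-a_pa_{p'}|<11\epsilon$. The left side of (\ref{eq:quad}) is thus an integer of absolute value less than $\epsilon+11\epsilon W<1$. So $a$ is valid.

Let $\bar s_i$ be block $i$ of $\bar s$. The target is the following sum of $\max$ neurons:
\begin{equation}
y(x)=\frac1\epsilon\sum_{\substack{\rho\in\Z_q^d\\ \varphi(\rho_1+\dots+\rho_d)=1}}\max\Big(\{D(x)\}\cup\{x_{i\alpha}:\ \langle\bar s_i,\alpha\rangle\ne\rho_i\}\Big).
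\label{eq:hard}
\end{equation}
It has $J=|\varphi^{-1}(1)|\,q^{d-1}$ neurons. For a height $\zeta\ge D(x)$, let $\kappa(\zeta)$ be the number of coordinates $x_{i\alpha}$ above $\zeta$. They lie in different blocks. The maximum indexed by $\rho$ is at most $\zeta$ exactly when each of them satisfies $\langle\bar s_i,\alpha\rangle=\rho_i$. The number of such $\rho$ in (\ref{eq:hard}) is $Jq^{-\kappa}$ if $\kappa<d$, whatever the secret is. It is $\varphi(\langle\bar s,a\rangle)$ if $\kappa=d$, that is, if $\zeta<M(x)$. Integrating over $\zeta$ gives
\begin{equation}
y(x)=y_0(x)-\frac{\max(0,M(x)-D(x))}{\epsilon}\,\varphi(\langle\bar s,a\rangle),
\label{eq:leak}
\end{equation}
where the last term is zero if $M(x)\le D(x)$, and
\[
y_0(x)=\frac J\epsilon\left(D(x)+\int_{D(x)}^\infty\big(1-q^{-\kappa(\zeta)}\one_{\kappa(\zeta)<d}\big)\,d\zeta\right).
\]
The function $y_0$ is public and is computed by sorting. So every probe can be answered exactly from the label of at most one valid string, which is read off from the probe. For valid $a$ we have $v(x(a))=0$, and $y_0(x(a))-y(x(a))$ is the label of $a$.

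The network has $O\big(q^d(d2^\beta+S^2)\big)$ basic neurons and integer weights of size $O(2^\beta W^2)$. For $S\ge\log q$ we choose $d=\lceil\sqrt{S/\log q}\rceil$, a square root grouping as in birthday repetition \cite{AIM}. Then
\begin{equation}
N,\ n\le2^{O(\sqrt{S\log q})} .
\label{eq:size}
\end{equation}

\step{Valid strings that are hard to produce.}
We need a signature of almost linear length with a quadratic verification equation. We combine the tag trapdoor of \cite{ABB,MP} with rejection sampling as in \cite{LW}, and give the details because exponentially small statistical errors are required.

Let $k=11\ell$ and $\mathbf\Gamma=\mathbf I_\ell\otimes(1,\ell,\dots,\ell^{10})$. For $w\in\Z_q^\ell$ let $\mathrm{dig}(w)\in\{0,\dots,\ell-1\}^k$ be its vector of digits in base $\ell$, so that $\mathbf\Gamma\,\mathrm{dig}(w)=w$. A \emph{tag} is a string $t\in\{0,1\}^\lambda$ with $\lambda\le\ell$. Let $\mathbf H_t$ be the matrix of multiplication by the element of $\mathbb F_{q^\ell}$ with coordinates $(t,0,\dots,0)$. It is linear in $t$, and $\mathbf H_t-\mathbf H_{t'}$ is invertible for $t\neq t'$. A \emph{message} $\mu$ is the binary expansion of an element of $\Z_q^{\ell+1}$. Put $Y=k\ell^2$, let $Z=O(\ell^4)$ be the least power of two with $Z\ge12kY$, and let $\mathcal Z=\{-Z,\dots,Z-1\}^{3k}$.

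The public key consists of $\mathbf A\in\Z_q^{\ell\times2k}$, $\mathbf B\in\Z_q^{\ell\times k}$, a matrix $\mathbf C$ with one column for each message bit, and $\mathbf u\in\Z_q^\ell$. A \emph{signature} of $(t,\mu)$ is a vector $z\in\mathcal Z$ with
\begin{equation}
\mathbf A_tz+\mathbf C\mu\equiv\mathbf u\pmod q,\qquad \mathbf A_t=(\mathbf A\mid\mathbf B+\mathbf H_t\mathbf\Gamma).
\label{eq:sig}
\end{equation}
A string $a$ lists $t,\mu,z$ and the $\ell$ integer quotients of (\ref{eq:sig}) by $q$, with signed numbers written in binary after a fixed shift. Then (\ref{eq:sig}) has the form (\ref{eq:quad}) with $S=O(\ell\log\ell)$ and $W=\poly(\ell)$. By (\ref{eq:size}) we may take as the size bound
\begin{equation}
n=2^{\Theta(\sqrt\ell\,\log\ell)},\qquad\text{so that}\qquad \ell=\Theta\big((\log n/\log\log n)^2\big).
\label{eq:nl}
\end{equation}

Let one message $\mu_t$ be given for each of the $T=2^\lambda$ tags, and let $\mathbf A,\mathbf C$ be uniform. We generate the rest of the key and all signatures as follows. Choose uniformly a tag $t^*$, a matrix $\mathbf R\in\{0,\dots,\ell-1\}^{2k\times k}$ and $z_{t^*}\in\mathcal Z$. Set
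\[
\mathbf B=-\mathbf A\mathbf R-\mathbf H_{t^*}\mathbf\Gamma,\qquad \mathbf u=\mathbf A_{t^*}z_{t^*}+\mathbf C\mu_{t^*},\qquad \mathbf R'=\begin{pmatrix}\mathbf R\\ \mathbf I\end{pmatrix}.
\]
Then $\mathbf A_t\mathbf R'=(\mathbf H_t-\mathbf H_{t^*})\mathbf\Gamma$. For $t\ne t^*$ draw $z^0$ uniformly from $\{-Z-Y,\dots,Z+Y-1\}^{3k}$, put
\[
z_t=z^0+\mathbf R'\,\mathrm{dig}\big((\mathbf H_t-\mathbf H_{t^*})^{-1}(\mathbf u-\mathbf C\mu_t-\mathbf A_tz^0)\big),
\]
and repeat until $z_t\in\mathcal Z$. This vector solves (\ref{eq:sig}). The entries of the added term have size at most $Y$, so a trial succeeds with probability at least $1-6kY/Z\ge1/2$. We allow $\ell^2$ trials.

Each signature $z$ arises from exactly $q^\ell$ choices of $z^0$, namely $z-\mathbf R'\mathrm{dig}(w)$ for $w\in\Z_q^\ell$. Hence $z_t$ is uniform among the signatures of $(t,\mu_t)$. Given the key and $\mathbf R$, the same is true of $z_{t^*}$.

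The leftover hash lemma \cite{HILL} states that for uniform $\mathbf A$ and an independent $w$, uniform on a set $X\subseteq\Z_q^{2k}$, the pair $(\mathbf A,\mathbf Aw)$ is within statistical distance $\frac12\sqrt{q^\ell/|X|}$ of uniform. We apply it to each column of $\mathbf R$ and to the first $2k$ entries of $z_{t^*}$. Here $|X|\ge\ell^{22\ell}$ and $q^\ell\le\ell^{11\ell}$, so the key is within $2^{-\omega(\ell)}$ of uniform. Consequently:
\begin{itemize}
\item[(I)] Up to statistical distance $2^{-\omega(\ell)}$, the key and the signatures are independent of $t^*$.
\end{itemize}

\step{The reduction.}
Suppose a predictor has time $\tau=2^{o(\ell)}$ for the size bound (\ref{eq:nl}). Let $T$ be the least power of two with $T\ge10\tau$. Take $T$ pairs $(c_t,b_t)\in\Z_q^\ell\times\Z_q$ and uniform bits $\theta_t$. Let $\mu_t$ encode $(c_t,b_t+\theta_t\lfloor q/2\rfloor)$, and sign these messages to get valid strings $a_t$.

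Run the predictor for at most $\tau$ steps on the examples $\big(x(a_t),\,y_0(x(a_t))-\theta_t\big)$ with uniform $t$. Answer each probe by (\ref{eq:leak}). If the probe needs the label of a valid string with tag $t$ and message $\mu_t$, use $\theta_t$. If it needs the label of a valid string with tag $t$ and message bits $\mu\ne\mu_t$, declare a \emph{forgery} and stop. The run is a \emph{success} if there is no forgery and the final prediction, on a fresh example of the same kind, is off by less than $1/2$. A run takes time $2^{o(\ell)}$.

If the pairs are uniform, the bits $\theta_t$ are independent of all the strings $a_t$. The predictor's view involves at most $\tau$ of these bits. So the probability of success is at most $1/2+\tau/(2T)\le0.55$.

Now let the pairs be LWE samples with secret $s$. Choose $\bar s$ so that $\langle\bar s,a\rangle=b'-\langle s,c\rangle$ when the message in $a$ encodes $(c,b')$. Let $\varphi$ be the indicator of $(q/4,3q/4)$. With probability $1-o(1)$, every string with message $\mu_t$ has label $\theta_t$, for all $t$. Up to a forgery the run is then a true run with target (\ref{eq:hard}). If $P$ is the probability of a forgery, success has probability at least $3/4-P-o(1)$. For $P\le0.1$ this distinguishes LWE samples from uniform pairs with constant advantage.

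It remains to treat $P>0.1$. We now take the columns of $(\mathbf A\mid\mathbf C)$ from the vector parts of the samples to be tested, and let $\mathbf b$ collect their last entries. We generate the pairs $(c_t,b_t)$ ourselves, from a secret of our own. By (I), with probability at least $0.1/T-2^{-\omega(\ell)}$ the run ends in a forgery $(t^*,\mu,z)$ with tag $t^*$. Since $\mathbf A_{t^*}=\mathbf A(\mathbf I\mid-\mathbf R)$, subtracting the two equations (\ref{eq:sig}) gives
\[
(\mathbf A\mid\mathbf C)f\equiv0\pmod q,\qquad f=\begin{pmatrix}(\mathbf I\mid-\mathbf R)(z-z_{t^*})\\ \mu-\mu_{t^*}\end{pmatrix}.
\]
Here $f\not\equiv0$, because $\mu\ne\mu_{t^*}$, and $\|f\|_1=O(\ell^7)$. Accept if such an $f$ is found and $\langle\mathbf b,f\rangle$ is within $q/8$ of $0$ modulo $q$.

For LWE samples, $\langle\mathbf b,f\rangle$ is congruent to a number of size $O(\ell^9)<q/8$, except with probability $2^{-\Omega(\ell^2)}$. For uniform samples it is uniform in $\Z_q$, because the run does not use $\mathbf b$. The advantage is $\Omega(1/T)=2^{-o(\ell)}$. Both cases contradict exponential hardness, and with (\ref{eq:nl}) we have proved the following.

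\begin{theorem}\label{th:lower}
If LWE is exponentially hard in the sense of Definition \ref{def:lwe}, then MinMax networks with at most $n$ basic neurons have no predictor with time
\[
n^{\,o(\log n/(\log\log n)^2)} .
\]
This holds even if all neurons are $\max$ neurons, $N\le n$, and the weights are integers of size $\poly(n)$. It holds for exact probes at arbitrary rational points and for every form of hypothesis.
\end{theorem}

Note that \cite{CGKM} asks how shallow a ReLU network can be and still be hard to learn with probes under Gaussian inputs. Theorem \ref{th:lower} shows that a single layer of $\max$ neurons is hard when the input distribution is arbitrary. It makes no claim for Gaussian inputs.

Note finally that the probes in Theorem \ref{th:main} cannot be dropped, by an argument of the type in \cite{KS}. Read over the integers, $w=\langle\bar s,\mu\rangle$ takes $\poly(\ell)$ values, and both $w^2$ and $w^2+\varphi(w\bmod q)$ are convex sequences. So one $\max$ and one $\min$ neuron with $\poly(\ell)$ basic neurons compute the label of a message. Without probes no signature is needed, and the first half of the reduction rules out time $2^{n^{o(1)}}$.

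\section{Summary}

This paper gives a finite neuron creation rule for all MinMax networks with rational weights, and shows that its cost is nearly optimal:
\begin{itemize}
\item Across any hyperplane, a combination of polyhedra loses a constant fraction of its terms, either on one side or in its jump. This leads to the learner of Theorem \ref{th:step}.
\item Integration of the learned derivative creates at most two neurons per term. By Theorem \ref{th:main}, at most $n^{O(\log n)}$ errors occur along any input sequence in any dimension, and only polynomially many if few edges share a hyperplane.
\item A convex network can verify a lattice signature before it reveals anything. By Theorem \ref{th:lower}, the exponent of the learning time is therefore optimal up to a factor $(\log\log n)^2$ if LWE is exponentially hard.
\end{itemize}
The rule uses exact probes in place of gradient steps, and the network it creates can be larger than the target. It remains open whether an exact network of polynomial size can always be found in quasi-polynomial time, and what can be achieved with noisy probes.

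\end{document}
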